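# Preservation of Supermodularity on a Given Constraint Set: When Sublattices Are Necessary and How Hard Preservation Is to Check

Claude

*Autonomous unpublished manuscript*

Topkis showed that maximizing a supermodular function over a sublattice yields a supermodular value function. Chen, Long and Qi showed that the exact condition on a closed constraint graph is a weaker one, that of being a mostly-sublattice. We study the gap between the two conditions when the feasible parameters form a convex set that is not a chain. In that case, a closed mostly-sublattice satisfies the full sublattice condition at all relatively interior parameters outside countably many lines, and a line of exceptions can occur. Suppose also that the graph is convex, or is the closure of an open set, or has lower hemicontinuous sections. Then Topkis's condition is necessary, and concave quadratic objectives already force it. This gives a polynomial-time test for a given rational polyhedron. For linear objectives, we characterize preservation on a given polyhedron through its faces, and prove that deciding it is coNP-complete, both for one right-hand side and for all. So is deciding whether two components of an assemble-to-order system with a zero-one bill of materials are always complementary.

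*Key words:* supermodularity, parametric optimization, sublattice, computational complexity, assemble-to-order

## 1. Introduction

Supermodularity is the usual way to express complementarity in economics and operations research, and it underlies many results on monotone optimal policies. A dynamic program inherits the property when each maximization step passes it from the objective to the value function. It therefore matters which constraints allow this, and whether they can be recognized from their description.

We study the problem
$$g(t)=\sup\{f(x,t):x\in S_t\},\qquad S_t=\{x:(x,t)\in S\}.\tag{1}$$
The objective $f$ is defined on a product $\mathcal X\times\mathcal T$ of sublattices of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$. The graph $S\subseteq\mathcal X\times\mathcal T$ is nonempty and closed in $\mathbb R^{n_1+n_2}$. We write $\Pi$ for the projection onto the parameter space and set $T=\Pi S$. We say that $S$ *preserves supermodularity* for a class of objectives if $T$ is a sublattice and $g$ is supermodular on $T$ for every $f$ in the class that makes $g$ finite.

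The known results rest on the following property of a pair $t',t''\in T$:
$$x'\wedge x''\in S_{t'\wedge t''}\quad\text{and}\quad x'\vee x''\in S_{t'\vee t''}\qquad\text{for all }x'\in S_{t'},\ x''\in S_{t''}.\tag{2}$$
The set $S$ is a sublattice if (2) holds for all pairs. Chen et al. (2021) call it a *mostly-sublattice* if (2) holds for all unordered pairs.

**Theorem 1** (Theorem 2.7.6, Topkis 1998) *Every sublattice $S$ preserves supermodularity for all supermodular objectives.*

**Theorem 2** (Theorem 3, Chen et al. 2021) *A closed set $S$ preserves supermodularity for all supermodular objectives if and only if it is a mostly-sublattice.*

Chen et al. also consider the polyhedra
$$S_c=\{(x,t):Ax+Bt\le c\},\qquad A\in\mathbb R^{m\times n_1},\ B\in\mathbb R^{m\times n_2},\tag{3}$$
and give conditions on $A$ and $B$ for preservation at every $c$ simultaneously. Their work leads to three questions.

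(a) How much room does Theorem 2 leave beyond Theorem 1?

(b) Can the condition of Theorem 2 be checked for one given polyhedron? Their Remark 1 leaves this open.

(c) For linear objectives, their Algorithm 1 tests preservation for every $c$ in exponential time. They leave open whether polynomial time is possible.

We answer (a) when $T$ is convex. Unless $T$ is a chain, in which case every $S$ is a mostly-sublattice, the ordered pairs omitted from the definition satisfy (2) almost everywhere. If, in addition, the constraints are convex or vary continuously, they satisfy it everywhere. For such constraints we strengthen the necessity part of Theorem 2 in two ways: the hypothesis involves only certain concave quadratics, and the conclusion is that $S$ is a sublattice.

The answer to (b) is then yes. The answer to (c) is no, unless P = NP. Table 1 compares our results with those of Chen et al. (2021).

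| Objectives | Constraints | Chen et al. (2021) | This paper |
|---|---|---|---|
| Supermodular | Closed; $T$ convex, not a chain | (2) for unordered pairs | (2) for all pairs in $\operatorname{ri}T$ off countably many lines (Theorem 3) |
| Supermodular | Closed and regular (Definition 1) | Mostly-sublattice | Sublattice (Theorem 4) |
| Supermodular | Given rational polyhedron | Test left open | Polynomial time (Theorem 5) |
| Linear | Given polyhedron | Additive mostly-sublattice | Face condition; coNP-complete (Theorems 6, 7) |
| Linear | Polyhedra, every $c$ | Exponential test | coNP-complete (Theorem 7) |

*Table 1. Conditions for preserving supermodularity.*

Several earlier works are close to ours. Topkis (1976) describes the sublattices of a product. Veinott (1989) represents polyhedral sublattices by inequalities with at most one positive and one negative coefficient, and the sublattice half of our polynomial test is a reformulation of his result. Reading complementarity from the normals to the kinks of a piecewise linear function is an idea used by Danilov et al. (2003) and Baldwin and Klemperer (2019). We apply it to the faces of a constraint set.

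Gale and Politof (1981) and Granot and Veinott (1985) characterize complements in network flows. Gautier and Granot (1996) show that recognizing substitutes and complements is NP-hard once arcs carry gains. This is the closest precedent for our hardness results, which need only coefficients $0,\pm1$ and also cover a single polyhedron. Long et al. (2024) characterize supermodularity of the optimal cost of a minimization linear program. Zhou et al. (2026) point out that both this condition and that of Chen et al. involve exponentially many index sets.

Section 2 treats general supermodular objectives and Section 3 treats linear ones. Section 4 turns to assemble-to-order (ATO) systems, and Section 5 gives extensions and concludes. Proofs are collected in the appendix.

**Notation and convention:** For a nonempty convex set $C$, $\operatorname{ri}C$ is its relative interior and $\operatorname{lin}C$ is the linear space parallel to its affine hull. An *open box* is a product of bounded open intervals. We write $P\preceq P'$ if $x\wedge x'\in P$ and $x\vee x'\in P'$ for all $x\in P$ and $x'\in P'$. This *strong set order* is transitive on nonempty sets (Topkis 1998, Lemma 2.4.1). The $i$th unit vector is $e_i$, and $z^+=z\vee0$. The rows of $A$ indexed by $I$ form $A_I$, and $C(A)$ is the column space of $A$.

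## 2. Main Results for General Objectives

Our first result assumes nothing about the feasible sets beyond closedness of their graph. In particular, decisions may be integer valued.

**Theorem 3** *Let $S$ be a closed mostly-sublattice whose projection $T$ is convex and is not a chain. Then $\dim T\ge2$, and there is a countable union of lines $\mathcal E$ such that (2) holds for all $t',t''\in\operatorname{ri}T\setminus\mathcal E$, ordered or not.*

On $\operatorname{ri}T\setminus\mathcal E$, therefore, each $S_t$ is a sublattice and $S_t$ increases with $t$ in the strong set order. The exceptional set has dimension at most one, however many parameters there are. The next example shows that this dimension is attained.

**Example 1.** Let $n_1=3$ and $n_2\ge2$, and let $O=\{x:x_1>0,\ x_2>0,\ x_3<0\}$. Define
$$S=\{(x,t):x\notin O,\ \ x_kt_j\ge0\text{ for all }k\le3,\ j<n_2\}.$$
This set is closed, and $T=\mathbb R^{n_2}$. Each constraint $x_kt_j\ge0$ defines a sublattice.

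Take $(x',t'),(x'',t'')\in S$ with $t',t''$ unordered. One of the two parameters, say $t''$, is off the last coordinate axis, so $x''\ge0$ or $x''\le0$. In either case, $x'\wedge x''\in O$ or $x'\vee x''\in O$ would force $x'\in O$. Hence $S$ is a mostly-sublattice. On the last axis, however, $S_t=\mathbb R^3\setminus O$. This set contains $(1,0,-1)$ and $(0,1,-1)$ but not their join.

**Example 2.** Convexity of $T$ cannot be dropped. The set $(\{1\}\times[0,1]^2)\cup(\{0\}\times[2,3]^2)$ is a closed mostly-sublattice, and (2) fails whenever $t'$ and $t''$ lie in different squares.

In Example 1, a relatively open piece of $S$ lies over a chain. We now exclude such pieces, as well as pieces lying over the boundary of $T$.

**Definition 1** The set $S$ is *regular* if $T$ is convex and every nonempty relatively open subset of $S$ contains two points whose parameters are unordered and lie in $\operatorname{ri}T$.

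**Proposition 1** *Suppose $T$ is convex and is not a chain. Then $S$ is regular in each of the following cases: $S$ is convex; $S$ is the closure of an open set; or $t\mapsto S_t$ is lower hemicontinuous on $T$.*

Chen et al. prove necessity in Theorem 2 using the distance to a four-point set. We use a smooth variant of that device. A *tracking objective* is a function
$$f(x,t)=-\|x-a-Ht\|_2^2,$$
where $H$ is nonnegative and has at most one nonzero entry in each row. It is a concave, supermodular quadratic.

**Theorem 4** *For a closed regular set $S$, the following are equivalent.*

1. *$S$ preserves supermodularity for all supermodular objectives.*
2. *$S$ preserves supermodularity for all tracking objectives.*
3. *$S$ is a mostly-sublattice.*
4. *$S$ is a sublattice.*

**Corollary 1** *A closed convex set is a mostly-sublattice if and only if it is a sublattice or its projection is a chain.*

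Theorem 5 of Chen et al. (2021) states, for closed $S$ with $T$ not a chain, that concavity and supermodularity are jointly preserved exactly on convex mostly-sublattices. By Corollary 1, these are just the convex sublattices. The convex nonlattice set in their Example 2 projects onto a chain.

Theorem 4 also shows that complementarity of values forces monotonicity of decisions.

**Corollary 2** *Let $S$ be closed and regular, and suppose it preserves supermodularity for all tracking objectives. Then, for every supermodular $f$, the optimal solution sets $X^*(t)$ of (1) satisfy $X^*(t)\preceq X^*(s)$ whenever $t\le s$ in $T$.*

We next answer question (b). For a set $I$ of rows of (3), let $F_I$ be the face of $S_c$ on which those rows are tight, so that $F_\emptyset=S_c$.

**Theorem 5** *A nonempty polyhedron $S_c$ is a mostly-sublattice if and only if at least one of the following holds.*

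1. *$\Pi(\operatorname{lin}S_c)$ is $\{0\}$ or is spanned by one nonnegative vector.*
2. *$\operatorname{lin}F_I$ is a sublattice for every nonempty $F_I$ with $|I|\le1$.*

*Condition 2 holds if and only if $S_c$ is a sublattice. For rational data, both conditions can be checked in polynomial time, using $O(m^2)$ linear programs and Gaussian elimination.*

## 3. Main Results for Linear Objectives

We now take $f(x,t)=a^\top x$. Here many polyhedra that are not sublattices preserve supermodularity. Chen et al. (2021, Theorem 10) identify them as additive mostly-sublattices, through a condition on all pairs of points with unordered parameters. We replace it by a finite condition.

**Theorem 6** *A nonempty polyhedron $S$ preserves supermodularity for all linear objectives if and only if $\Pi(\operatorname{lin}F)$ is a sublattice for every nonempty face $F$ of $S$.*

**Example 3.** Let $S$ be a polyhedral cone with $T\subseteq\mathbb R^2_+$. Each face projects onto a cone in $\mathbb R^2_+$, whose span cannot be a line of negative slope. All other subspaces of $\mathbb R^2$ are sublattices, so Theorem 6 applies. This recovers Proposition 4 of Chen et al. (2021), to which their test for every $c$ does not apply.

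Letting $c$ vary gives another form of their Theorem 11. Empty polyhedra are regarded as preserving supermodularity.

**Corollary 3** *The polyhedron $S_c$ preserves supermodularity for all linear objectives and every $c$ if and only if $\{\beta:B_I\beta\in C(A_I)\}$ is a sublattice for every row set $I$.*

Theorem 5 examines at most $m+1$ faces, whereas Theorem 6 examines all of them. The next result shows that the two problems do differ in difficulty, unless P = NP.

**Theorem 7** *For rational data, both of the following problems are coNP-complete, and they remain so when $n_2=2$.*

1. *Given $A,B,c$, decide whether $S_c$ preserves supermodularity for all linear objectives. Hardness holds with $c=0$ and all entries in $\{0,\pm1\}$.*
2. *Given $A,B$, decide whether $S_c$ does so for every $c$. Hardness holds with $A$ a zero-one matrix and $B=-(e_1\,|\,e_2)$.*

Problem 2 is the one solved by Algorithm 1 of Chen et al., so this settles question (c).

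**Remark 1** Our reduction turns a vertex cover instance $(V,E)$ into a system with $O(|V|+|E|)$ rows and columns. Under the exponential time hypothesis, vertex cover cannot be solved in time $2^{o(|V|+|E|)}$ (Impagliazzo et al. 2001). Under that hypothesis, neither problem can be solved in time $2^{o(m)}$ times a polynomial. Enumerating the $2^m$ row sets is then optimal up to a constant in the exponent.

**Remark 2** Our instances of problem 2 have $T=\mathbb R^2$ for every $c$. On $\mathbb R^2$, the function $g(t_1,t_2)$ is supermodular exactly when $-g(t_1,-t_2)$ is. Hence it is also coNP-hard to decide whether the optimal cost of a minimization program is supermodular for all costs and right-hand sides that make it finite. This is the property studied by Long et al. (2024).

## 4. An Application to ATO Systems

Let $M\ge0$ be a bill of materials. Its rows $m_1^\top,m_2^\top,\ldots$ correspond to components and its columns to products. Given component inventories $y$ and product demands $d$, the profit is
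$$g(y,d)=\max\{r^\top v-p^\top(d-v)-h^\top(y-Mv):Mv\le y,\ 0\le v\le d\},$$
where $r$, $p$ and $h$ are unit revenues, shortage penalties and holding costs. We call components 1 and 2 *complementary* if $g$ is supermodular in $(y_1,y_2)\in\mathbb R^2_+$ for all nonnegative values of the other inventories and of $d,r,p,h$.

For a set $R$ of rows other than the first two, and a set $Z$ of columns, define
$$W(R,Z)=\{(m_1^\top v,\ m_2^\top v):M_Rv=0,\ v_Z=0\}\subseteq\mathbb R^2.\tag{4}$$
Theorem 6 gives the following version of the criterion in Chen et al. (2021, Theorem 14).

**Proposition 2** *Components 1 and 2 are complementary if and only if every $W(R,Z)$ is a sublattice.*

**Theorem 8** *Given a rational matrix $M\ge0$, deciding whether components 1 and 2 are complementary is coNP-complete. This remains true when $M$ is a zero-one matrix and every other component is used by exactly two products.*

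Chen et al. (2021, Theorem 15) test whether *all* components are complementary by inspecting the $3\times2$ submatrices of $M$. By Theorem 8, no polynomial test exists for one prescribed pair unless P = NP.

## 5. Extensions and Conclusion

The proof of necessity in Theorem 4 uses only that the maximizers of $g$ form a sublattice. A closed regular $S$ is therefore a sublattice even if tracking objectives merely yield quasisupermodular value functions, in the sense of Milgrom and Shannon (1994). By taking logarithms, Theorem 4 also applies to positive log-supermodular objectives.

When the objective may depend on the parameter, Topkis's hypothesis thus cannot be relaxed within closed regular sets. Linear objectives allow more constraint structures, but recognizing them is coNP-complete. We have not treated discrete parameter sets, or nonlinear objectives independent of $t$, for which see Chen et al. (2013) and Chen et al. (2021, Theorems 6–9).

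## References

Baldwin E, Klemperer P (2019) Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87:867–932.

Chen X, Hu P, He S (2013) Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Oper. Res.* 61:1166–1173.

Chen X, Long DZ, Qi J (2021) Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Oper. Res.* 69:1–12.

Danilov V, Koshevoy G, Lang C (2003) Gross substitution, discrete convexity, and submodularity. *Discrete Appl. Math.* 131:283–298.

Gale D, Politof T (1981) Substitutes and complements in network flow problems. *Discrete Appl. Math.* 3:175–186.

Gautier A, Granot F (1996) Ripples, complements, and substitutes in generalized networks. *Naval Res. Logist.* 43:1–21.

Granot F, Veinott AF (1985) Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10:471–497.

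Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63:512–530.

Karp RM (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations* (Plenum), 85–103.

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Sci.* 70:1394–1409.

Milgrom P, Shannon C (1994) Monotone comparative statics. *Econometrica* 62:157–180.

Topkis DM (1976) The structure of sublattices of the product of $n$ lattices. *Pacific J. Math.* 65:525–532.

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press).

Veinott AF (1989) Representation of general and polyhedral subsemilattices and sublattices of product spaces. *Linear Algebra Appl.* 114/115:681–704.

Zhou B, Jiang R, Shen S (2026) Supermodularity and submodularity in network interdiction. arXiv:2606.10345.

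## Appendix

Lemmas 1–4 appear at the end and do not depend on the theorems. We use two constructions repeatedly.

*Intrinsic coordinates.* Let $C$ be convex, with $\operatorname{lin}C$ a sublattice. By Lemma 1, $\operatorname{lin}C$ has a nonnegative basis $b^1,\ldots,b^n$ with disjoint supports. For $z\in C$, the map $s\mapsto z+\sum_js_jb^j$ identifies $\mathbb R^n$ with the affine hull of $C$. This identification respects order, meets and joins.

*Staircases.* Let $U\subseteq\mathbb R^n$ be open and convex, and let $t\le s$ lie in $U$. Divide the segment between them by points $t=r^0,r^1,\ldots,r^k=s$. If the division is fine enough, every order interval $[r^l,r^{l+1}]$ lies in $U$. Moving from $r^l$ to $r^{l+1}$ one coordinate at a time gives a *staircase*: a finite sequence in $U$ from $t$ to $s$ in which each step raises one coordinate.

### Proof for Theorem 3

Since (2) holds for unordered pairs, $T$ is a sublattice. By Lemma 1 we may use intrinsic coordinates, in which $U=\operatorname{ri}T$ is an open convex sublattice of $\mathbb R^n$. Since $T$ is not a chain, $n\ge2$.

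For an open box $Q\subseteq\mathbb R^{n_1}$, let $U_Q=\{t\in U:S_t\cap Q\ne\emptyset\}$. Let $D$ be the set of all finite numbers of the form $\sup\{t_j:t\in U_Q\}$, where $j\le n$ and $Q$ has rational endpoints. This set is countable.

Call coordinate $j$ *free at $t$* if $t_j\notin D$, and let $\mathcal E$ be the set of points with at most one free coordinate. Then $\mathcal E$ is a countable union of axis-parallel lines. It suffices to show that $S_t\preceq S_s$ for all $t\le s$ in $U\setminus\mathcal E$.

**Step 1.** *If $j$ is free at $t\in U$ and $x\in S_t$, then the distance from $x$ to $S_{t+\epsilon e_j}$ tends to zero as $\epsilon\downarrow0$.*

Let $Q$ be any rational open box containing $x$. Since $t\in U_Q$ and $t_j\notin D$, some $s\in U_Q$ has $s_j>t_j$. For all small $\epsilon>0$, the point $t+\epsilon e_j$ belongs to $U$ and lies between $t$ and $t\vee s$. By Lemma 3(c), it belongs to $U_Q$. As $Q$ can be arbitrarily small, the claim follows.

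**Step 2.** *If $t$ and $s=t+\delta e_i$ lie in $U$, where $\delta>0$, and some $j\ne i$ is free at $t$, then $S_t\preceq S_s$.*

Take $x\in S_t$ and $x'\in S_s$. By Step 1, there are $x^\epsilon\in S_{t+\epsilon e_j}$ with $x^\epsilon\to x$. The parameters $t+\epsilon e_j$ and $s$ are unordered, so
$$x^\epsilon\wedge x'\in S_t,\qquad x^\epsilon\vee x'\in S_{s+\epsilon e_j}.$$
Let $\epsilon\downarrow0$ and use closedness of $S$.

**Step 3.** *If $t\in U\setminus\mathcal E$, then $S_t\preceq S_t$.*

Let $i\ne j$ be free at $t$, and take $x,x'\in S_t$. By Step 1, there are $x^\delta\in S_{t+\delta e_i}$ with $x^\delta\to x'$. Step 2 gives $x\wedge x^\delta\in S_t$ and $x\vee x^\delta\in S_{t+\delta e_i}$. Let $\delta\downarrow0$.

**Step 4.** *If $t\le s$ are distinct points of $U\setminus\mathcal E$, then $S_t\preceq S_s$.*

Build a staircase with $k\ge2$. Choose $r^1,\ldots,r^{k-1}$ so that every coordinate $j$ with $t_j<s_j$ is free at each of them. This excludes only countably many points of the segment.

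At a staircase point up to $r^{k-1}$, each coordinate is free or agrees with that of $t$. From $r^{k-1}$ on, each coordinate is free or agrees with that of $s$. Since $t,s\notin\mathcal E$, every staircase point has two free coordinates. Hence Step 2 applies to every step. All the sections involved are nonempty, so transitivity gives $S_t\preceq S_s$. Q.E.D.

### Proof for Proposition 1

Let $O$ be a nonempty relatively open subset of $S$. In each case, $\Pi O$ contains a nonempty relatively open subset of $T$:

- If $S$ is convex, $O$ contains a ball of the affine hull of $S$, and $\Pi$ is an open map from that hull onto the affine hull of $T$.
- If $S$ is the closure of an open set, $O$ contains a Euclidean ball.
- If $t\mapsto S_t$ is lower hemicontinuous, $\Pi O$ is itself relatively open.

Thus $\Pi O$ contains a relative neighborhood of some $t\in\operatorname{ri}T$. As $T$ is not a chain, $\operatorname{lin}T$ contains a vector $v$ with entries of both signs. For small $\epsilon>0$, the points $t$ and $t+\epsilon v$ are unordered and lie in $\Pi O\cap\operatorname{ri}T$. Q.E.D.

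### Proof for Theorem 4

Theorem 1 gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate.

$2\Rightarrow3$. Take $(x',t'),(x'',t'')\in S$ with $t'_i>t''_i$ and $t'_j<t''_j$. In row $k$ of $H$, set
$$H_{ki}=\frac{x'_k-x''_k}{t'_i-t''_i}\ \text{ if }x'_k\ge x''_k,\qquad H_{kj}=\frac{x'_k-x''_k}{t'_j-t''_j}\ \text{ otherwise},$$
and set the other entries to zero. Then $H\ge0$. Put $a=x'-Ht'$ and $\xi(t)=a+Ht$, so that $\xi(t')=x'$ and $\xi(t'')=x''$. Each coordinate of $\xi$ is a nondecreasing function of one coordinate of $t$, so $\xi$ commutes with meets and joins.

For this tracking objective, $g$ is finite and nonpositive. Since $S_t$ is closed, $g(t)=0$ exactly when $\xi(t)\in S_t$. In particular $g(t')=g(t'')=0$. Supermodularity forces $g(t'\wedge t'')=g(t'\vee t'')=0$, which gives the inclusions in (2).

$3\Rightarrow4$. Regularity implies that $T$ is convex and is not a chain, so we may use the notation of the proof for Theorem 3. We claim that $S^\circ=\{(x,t)\in S:t\in U\setminus\mathcal E\}$ is dense in $S$.

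Take $(x,t)\in S$ and open boxes $Q\ni x$ and $Q'\ni t$. By regularity, $U_Q\cap Q'$ contains an unordered pair $t',t''$. By Lemma 3(c) and convexity of $U$, it contains the whole segment from $t'\wedge t''$ to $t'\vee t''$. At least two coordinates increase strictly along this segment, so only countably many of its points lie in $\mathcal E$. Hence $Q\times Q'$ meets $S^\circ$, proving the claim.

By Theorem 3, the meet and join of any two points of $S^\circ$ belong to $S$. These operations are continuous and $S$ is closed, so $S$ is a sublattice. Q.E.D.

### Proof for Corollaries 1 and 2

If $T$ is a chain, the mostly-sublattice condition is vacuous. Otherwise, Corollary 1 follows from Proposition 1 and Theorem 4.

In Corollary 2, $S$ is a sublattice by Theorem 4. For $x\in X^*(t)$ and $x'\in X^*(s)$, we then have $x\wedge x'\in S_t$, $x\vee x'\in S_s$, and
$$g(t)+g(s)=f(x,t)+f(x',s)\le f(x\wedge x',t)+f(x\vee x',s).$$
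So both points are optimal. Q.E.D.

### Proof for Theorem 5

The convex set $T$ is a chain exactly when $\operatorname{lin}T=\Pi(\operatorname{lin}S_c)$ has no vector with entries of both signs. Any subspace of dimension at least two has such a vector, namely a nonzero one whose entries sum to zero. So condition 1 says that $T$ is a chain.

Every facet of $S_c$ equals $F_{\{i\}}$ for some $i$. By Lemma 2, condition 2 therefore says that $S_c$ is a sublattice. Corollary 1 now gives the equivalence.

For each $I$, linear programming decides whether $F_I$ is empty. One further linear program per row identifies the rows that are tight throughout $F_I$, and their null space is $\operatorname{lin}F_I$. Lemma 1(a) completes the test. Q.E.D.

### Proof for Theorem 6

*Necessity.* A nonempty face $F$ is the set of maximizers over $S$ of some $a^\top x+q^\top t$. For $f=a^\top x$, the function $g$ is finite, and the maximizers of $g(t)+q^\top t$ form the set $\Pi F$. The maximizers of a supermodular function form a sublattice. By Lemma 1(b), $\operatorname{lin}\Pi F=\Pi(\operatorname{lin}F)$ is a sublattice.

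*Sufficiency.* Every face of $T$ is the projection of a face of $S$, so $T$ is a sublattice by Lemma 2. Use intrinsic coordinates, in which $U=\operatorname{ri}T$ is an open convex sublattice of $\mathbb R^n$. We may assume $n\ge2$, since otherwise $T$ is a chain.

Fix $a$ such that $g$ is finite. Then $g$ is a polyhedral concave function on $T$. The nonempty sets $\arg\max_{t\in T}(g(t)+q^\top t)$ are the cells of a finite polyhedral subdivision of $T$. The function $g$ is affine on each cell, and distinct $n$-dimensional cells have distinct gradients.

Each cell is the projection of a face of $S$. Call the cells of dimension $n-1$ *walls*. By the hypothesis and Lemma 1(c), any normal to a wall has at most one positive entry.

Take unordered $t',t''\in U$, and let $u=(t'-t'')^+$ and $v=(t''-t')^+$. These vectors have disjoint supports. Define $\psi(t)=g(t+u)-g(t)$ on the open convex set $\Omega=U\cap(U-u)$. This set contains both $t'\wedge t''$ and $t''=(t'\wedge t'')+v$.

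For $t\in\Omega$ outside finitely many hyperplanes, neither $t$ nor $t+u$ lies in the affine hull of a wall, and the segment between them misses all cells of dimension at most $n-2$. The segment then passes from one $n$-dimensional cell to the next by crossing walls transversally.

At a crossing, let $\gamma$ and $\gamma'$ be the gradients before and after. By continuity of $g$, the nonzero vector $\nu=\gamma-\gamma'$ is normal to the wall. Concavity and transversality give $\nu^\top u>0$. The only positive entry of $\nu$ thus lies in the support of $u$, so $\nu^\top v\le0$. Summing over the crossings gives
$$v^\top\nabla\psi(t)=v^\top\nabla g(t+u)-v^\top\nabla g(t)\ge0.$$

The function $\psi$ is Lipschitz, and this inequality holds almost everywhere on $\Omega$. Integrating along almost every line parallel to $v$ and using continuity, we find that $\psi$ is nondecreasing in direction $v$. Hence
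$$g(t'\vee t'')-g(t'')=\psi(t'')\ge\psi(t'\wedge t'')=g(t')-g(t'\wedge t'').$$
Since $g$ is continuous on $T$, supermodularity extends from $U$ to $T$. Q.E.D.

### Proof for Corollary 3

For any nonempty face $F$ of any $S_c$, $\operatorname{lin}F$ is the null space of $(A_I\,|\,B_I)$ for some $I$. Conversely, given $I$, set $c_i=0$ for $i\in I$ and $c_i=1$ otherwise. Exactly the rows in $I$ are tight at the origin, so $\operatorname{lin}F_I$ is this null space. Its projection is $\{\beta:B_I\beta\in C(A_I)\}$. Now apply Theorem 6. Q.E.D.

### Proof for Theorem 7

By Theorem 6 and Corollary 3, a row set $I$ certifies a negative answer to either problem. It is verified in polynomial time as in the proof for Theorem 5. Both problems are therefore in coNP.

For hardness, we reduce from vertex cover, which is NP-complete (Karp 1972). Let $M$ be the matrix of Lemma 4. Let $N$ consist of all rows of $M$ except the first two, followed by an identity matrix. Sets of rows of $N$ then correspond to pairs $(R,Z)$ in (4). By Lemma 4, it suffices to give instances whose answer is positive exactly when every $W(R,Z)$ is a sublattice.

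For problem 2, take the system with decision $v$ and constraints
$$m_1^\top v-t_1\le c_1,\qquad m_2^\top v-t_2\le c_2,\qquad Nv\le c'.$$
If $I$ omits row 1 or row 2, the subspace in Corollary 3 contains a unit vector of $\mathbb R^2$, so it is a sublattice by Lemma 1(a). The remaining sets $I$ give exactly the spaces $W(R,Z)$.

For problem 1, take the cone with decision $(v,s)$ and constraints
$$m_1^\top v\le t_1,\qquad m_2^\top v\le t_2,\qquad Nv\le s,\qquad s\ge0.$$
Let $F$ be a nonempty face. If row 1 or row 2 is not tight throughout $F$, then $\Pi(\operatorname{lin}F)$ contains a unit vector and is a sublattice.

Otherwise, let $(R,Z)$ correspond to the indices $l$ for which both $(Nv)_l\le s_l$ and $s_l\ge0$ are tight throughout $F$. Any other index imposes at most one equation on $\operatorname{lin}F$, and this equation can be met by choosing $s_l$. Hence $\Pi(\operatorname{lin}F)=W(R,Z)$.

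Conversely, given $(R,Z)$, make the corresponding pairs of constraints tight, together with rows 1 and 2. The resulting face projects onto $W(R,Z)$, because the other $s_l$ can be taken large. Theorem 6 completes the proof. Q.E.D.

### Proof for Proposition 2

Fix all data except $(y_1,y_2)$. Up to an affine term, $g$ is the value of a linear objective over the polyhedron
$$S=\{(v,y_1,y_2):Mv\le y,\ 0\le v\le d\},$$
whose projection is $\mathbb R^2_+$. For each nonempty face $F$, the space $\Pi(\operatorname{lin}F)$ either contains a unit vector or equals some $W(R,Z)$. Theorem 6 gives sufficiency.

For necessity, fix $(R,Z)$. Let $v^0$ be zero on $Z$ and one elsewhere, and set $d=2v^0$. For $l\ge3$, set $y_l=m_l^\top v^0$ if $l\in R$ and $y_l=m_l^\top v^0+1$ otherwise. Let $F$ be the face on which the rows in $R\cup\{1,2\}$ are tight.

At the point of $F$ with $v=v^0$, the only other tight constraints are the bounds on $v_Z$. These are tight throughout $S$, because $d_Z=0$. Hence $\Pi(\operatorname{lin}F)=W(R,Z)$.

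Take $p=0$, $h=0$ and $r=\sum_{l\in R\cup\{1,2\}}m_l\ge0$. The maximizers of $g-y_1-y_2$ form the set $\Pi F$. If the components are complementary, this set is a sublattice, and so is $W(R,Z)$ by Lemma 1(b). Q.E.D.

### Proof for Theorem 8

By Proposition 2, a pair $(R,Z)$ certifies a negative answer, and it can be checked by Gaussian elimination. Hardness follows from Proposition 2 and Lemma 4. Q.E.D.

**Lemma 1**

*(a) A linear subspace $L$ is a sublattice if and only if it has a basis of nonnegative vectors with disjoint supports. This can be tested in polynomial time from a rational spanning set. A subspace of $\mathbb R^2$ fails the test exactly when it is a line of negative slope.*

*(b) If $C$ is a nonempty convex sublattice, then $\operatorname{lin}C$ and $\operatorname{ri}C$ are sublattices.*

*(c) If the hyperplane $\{z:\nu^\top z=0\}$ is a sublattice, then $\nu$ has at most one positive and at most one negative entry.*

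**Proof.** These facts are classical, and we include the short arguments.

(a) Sufficiency is clear. Conversely, any subspace is spanned by its vectors of minimal nonempty support. If $L$ is a sublattice, such a vector $z$ cannot have entries of both signs, since $z^+\in L$ would have smaller nonempty support. So we may take these vectors nonnegative.

If two of them have overlapping supports, their meet and minimality show that the supports coincide. The vectors are then proportional, since otherwise some combination would have smaller nonempty support. This gives the basis. After scaling and sorting, it is the unique reduced row echelon basis of $L$, which gives the test. The statement about $\mathbb R^2$ follows.

(b) For $z\in\operatorname{ri}C$, $v\in\operatorname{lin}C$ and small $\epsilon>0$, we have $z+\epsilon v^+=z\vee(z+\epsilon v)\in C$. Thus $v^+\in\operatorname{lin}C$. The identities $v\vee w=v+(w-v)^+$ and $v\wedge w=v-(v-w)^+$ show that $\operatorname{lin}C$ is a sublattice.

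In intrinsic coordinates, take $z,z'\in\operatorname{ri}C$. For all small $v$, we have $(z\wedge z')+v=(z+v)\wedge(z'+v)\in C$. So $z\wedge z'\in\operatorname{ri}C$, and likewise for the join.

(c) If $\nu_i\nu_j>0$ with $i\ne j$, then $z=e_i/\nu_i-e_j/\nu_j$ lies in the hyperplane but $z^+$ does not. Q.E.D.

**Lemma 2** (cf. Veinott 1989) *If a nonempty polyhedron $P$ is a sublattice, then $\operatorname{lin}F$ is a sublattice for every nonempty face $F$. Conversely, if this holds for $F=P$ and for every facet $F$, then $P$ is a sublattice.*

**Proof.** Suppose $P$ is a sublattice, and take $z,z'\in F$. Their meet and join lie in $P$ and have the same midpoint as $z$ and $z'$, so they lie in $F$. Apply Lemma 1(b).

For the converse, use intrinsic coordinates for $P$. Then $P$ is the intersection of its facet half-spaces. By Lemma 1(c), each has the form $\alpha z_i\le\gamma+\beta z_j$ with $\alpha,\beta\ge0$. Such an inequality is preserved by meets and joins. Q.E.D.

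**Lemma 3** *Let $S$ be a mostly-sublattice, and let $U\subseteq T$ be an open convex sublattice of the parameter space $\mathbb R^n$, where $n\ge2$.*

*(a) If $t\le s$ in $U$ and $x\in S_t$, then some $y\in S_s$ satisfies $y\ge x$.*

*(b) If $t\le r\le s$ in $U$, $x\in S_t$ and $x'\in S_s$, then some $y\in S_r$ satisfies $x\wedge x'\le y\le x'$.*

*(c) For each open box $Q$, the set $U_Q=\{t\in U:S_t\cap Q\ne\emptyset\}$ is a sublattice. It contains every $r\in U$ such that $t\le r\le s$ for some $t,s\in U_Q$.*

**Proof.** (a) Using a staircase, we may assume $s=t+\delta e_i$ with $\delta>0$. Choose $j\ne i$ and $\epsilon>0$ with $u=s-\epsilon e_j\in U$. Then $t$ and $u$ are unordered, and their join is $s$. For any $w\in S_u$, take $y=x\vee w$.

(b) We descend a staircase from $s$ to $r$, starting with $y=x'$. Suppose $y\in S_q$ satisfies $x\wedge x'\le y\le x'$, and the next point is $q'=q-\delta e_i$. Choose $j\ne i$ and $\epsilon>0$ with $u=q'+\epsilon e_j\in U$.

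Since $u\ge r\ge t$, part (a) gives $w\in S_u$ with $w\ge x$. The parameters $q$ and $u$ are unordered, and their meet is $q'$. Hence $y\wedge w\in S_{q'}$, and $x\wedge x'\le y\wedge w\le x'$. Continue until $r$ is reached.

(c) Both $U$ and $Q$ are sublattices, so (2) shows that $U_Q$ contains the meet and join of each of its unordered pairs. For ordered pairs this is automatic. For the last claim, apply (b) with $x,x'\in Q$. The point $y$ lies between $x\wedge x'$ and $x'$, so it belongs to $Q$. Q.E.D.

**Lemma 4** *Let $G=(V,E)$ be a graph and $k$ an integer with $0\le k\le|V|$ and $k<|E|$. One can construct in polynomial time a zero-one matrix $M$ with $O(|V|+|E|)$ rows and columns, in which every row after the second has exactly two ones, with the following property. Some space $W(R,Z)$ in (4) fails to be a sublattice if and only if $G$ has a vertex cover of size at most $k$.*

The restrictions on $k$ exclude only trivial instances of vertex cover.

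**Proof.** Put $\ell=|E|-k-1\ge0$. Build a graph $\Gamma$ whose nodes are the elements of $V$, the elements of $E$, and new nodes $w_0,\ldots,w_{2\ell+2}$. It has three kinds of links:

- the links of the path $w_0w_1\cdots w_{2\ell+2}$;
- a link from $w_1$ to each node of $V$;
- a link from each node of $E$ to each of its two endpoints in $V$.

Give sign $+1$ to the nodes of $V$ and the even path nodes, and sign $-1$ to the others. Every link joins nodes of opposite signs. Define
$$J_2=V\cup E\cup\{w_{2i}:1\le i\le\ell\},\qquad J_1=J_2\cup\{w_0,w_{2\ell+2}\}.$$
The columns of $M$ are indexed by the nodes of $\Gamma$. Its first two rows are the indicator vectors of $J_1$ and $J_2$. Each link contributes one further row, the indicator vector of its two ends.

For a node set $K$, let $\chi_K$ equal the sign on $K$ and zero elsewhere. Call $K$ *bad* if it induces a connected subgraph of $\Gamma$ and $(m_1^\top\chi_K)(m_2^\top\chi_K)<0$.

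**Step 1.** *Some $W(R,Z)$ is not a sublattice if and only if a bad set exists.*

The equations $M_Rv=0$ say that $v$ takes opposite values at the two ends of each link in $R$. Hence $\{v:M_Rv=0,\ v_Z=0\}$ is spanned by the vectors $\chi_K$, where $K$ ranges over the connected components that miss $Z$ in the spanning subgraph with link set $R$. If $W(R,Z)$ is a line of negative slope, one of these vectors has a nonzero image on that line. Its set $K$ is bad.

Conversely, given a bad set $K$, let $R$ be the links inside $K$ and $Z$ the nodes outside $K$. Then $W(R,Z)$ is spanned by the image of $\chi_K$, so it is a line of negative slope. Lemma 1(a) gives the claim.

**Step 2.** *A bad set exists if and only if $G$ has a vertex cover of size at most $k$.*

The integers $m_1^\top\chi_K$ and $m_2^\top\chi_K$ satisfy
$$m_1^\top\chi_K-m_2^\top\chi_K=|K\cap\{w_0,w_{2\ell+2}\}|\in\{0,1,2\}.$$
So a connected set $K$ is bad exactly when it contains both ends of the path and $m_2^\top\chi_K=-1$.

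A connected set containing both ends contains the whole path, since every interior path node separates them. For such a set, $m_2^\top\chi_K=\ell+|K\cap V|-|K\cap E|$. It is therefore bad exactly when
$$|K\cap V|+|E\setminus K|=k.\tag{5}$$

Suppose $K$ is bad. By connectivity, each edge in $K\cap E$ has an endpoint in $K\cap V$. Add to $K\cap V$ one endpoint of each edge in $E\setminus K$. By (5), the result is a vertex cover of size at most $k$.

Conversely, enlarge a cover of size at most $k$ to a cover $C$ of size exactly $k$. The union of the path, $C$ and $E$ is connected and satisfies (5), so it is bad. Q.E.D.
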